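# A Computational Dichotomy for Specification Tests of Separable Semiparametric Panel Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper classifies a family of semiparametric fixed effects models by whether they can be tested in polynomial time. Under the null, the regression function is $F(h_1(x_1),\dots,h_p(x_p))$, where $F$ is known, smooth, and has positive partial derivatives, and the $h_j$ are unknown univariate functions with Hölder exponent $\alpha$. Size and power are required to be uniform over the distribution of the regressors, and misspecification is measured after differencing. With unlimited computing, every such model can be tested against Hölder alternatives that approach the null at a polynomial rate. If $F$ is additive, or a multiple of the logarithm of an additive function, polynomial time is enough. For every other $F$, no polynomial time test attains any polynomial rate unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized gap exponential time hypothesis, the best rate attainable in polynomial time is then of exact order $(\log n)^{-2\alpha}$. The lower bounds hold with two periods and normal errors. They disappear when the joint density of the regressors in two consecutive periods is bounded away from zero.

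## 1 Introduction

Fixed effects control for permanent differences between individuals, and semiparametric models avoid a commitment to a particular functional form. A researcher who uses both still imposes some structure, such as additivity after a link or multiplicative separability, and would like to check it against the data.

Korolev (2019) develops a series-based Lagrange Multiplier (LM) type test for this purpose. Related tests are due to Lin et al. (2014) for parametric static models and Su and Lu (2013) for linear dynamic models. Korolev states his null for an arbitrary known function of unknown functions. His statistic, however, uses a series form that is linear in parameters, and his assumptions keep the transformed series terms well conditioned. He cautions that removing the fixed effects may remove part of the specification error. He closes by asking whether a failure to identify the unrestricted model is an obstacle to testing in dynamic panels.

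If only observations are counted, neither nonlinearity nor weak identification rules out power against alternatives at a polynomially small distance. One can minimize a measure of fit over the whole null, as in Gayraud and Pouet (2005) and Bull and Nickl (2013). But this theory does not count the cost of the minimization.

In this paper I count that cost. I study models in which a known smooth increasing function $F$ combines unknown functions of separate scalar regressors, and I leave the distribution of the regressors unrestricted. There are three findings.

First, a single quantity decides whether the model can be tested at a polynomial rate in polynomial time. It is the ratio $F_{jk}/(F_jF_k)$, where subscripts denote partial derivatives. If this ratio is one constant for all $j\ne k$, linear programming gives such a test. Otherwise no such test exists, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The hard side includes products of positive functions and additive models with a logit, probit, or exponential link.

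Second, I determine what can be achieved on the hard side. Under the gap exponential time hypothesis, the best polynomial time tests detect alternatives at distance of order $(\log n)^{-2\alpha}$, whatever $F$ and the number of regressors. Detecting a polynomially small distance $\rho$, when the sample is large enough for it, takes time $\exp\{\Theta(\rho^{-1/(2\alpha)})\}$.

Third, I locate the source of the difficulty. Additive models with any smooth increasing link are easy when there are no fixed effects. All the models considered here are easy when the joint density of the regressors in two periods is bounded away from zero. The difficulty arises when fixed effects leave the unrestricted model unidentified or very weakly identified. The lower bounds carry over to predetermined regressors, so the identification problem raised by Korolev (2019) is a real obstacle for nonlinear nulls, of a computational kind.

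The lower bounds have two limitations. They are conditional on standard conjectures in complexity theory. They also concern the worst case over designs that change with $n$, of the kind that eigenvalue conditions are meant to exclude. They do not say that a typical data set is hard.

Gaps between statistical and computational rates are familiar in problems of growing dimension (Berthet and Rigollet, 2013). My use of a worst-case design follows Zhang et al. (2014), and the hardness of fitting within a model goes back to Pitt and Valiant (1988). NP-hardness is known for several finite problems close to mine: weighted rank one approximation (Gillis and Glineur, 2011), revealed preference tests of weak separability (Cherchye et al., 2015), and instrumental variable quantile regression (Zhu, 2018). Here the model and its dimension are fixed, the data are noisy, and the object is the separation rate. The closest idea in the proof is due to Miltzow and Schmiermann (2024), who show that addition together with a curved constraint makes systems of equations hard, using second order expansions at small scales. To my knowledge, the classification and the exact rate are new.

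Section 2 describes the model and the test. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Model and Proposed Test

The data satisfy
$$
Y_{it}=g(X_{it})+\mu_i+\varepsilon_{it},\qquad E[\varepsilon_{it}\mid X_i,\mu_i]=0, \tag{2.1}
$$
for $i=1,\dots,n$ and $t=1,\dots,T$. Here $X_{it}\in[0,1]^p$, $X_i=(X_{i1},\dots,X_{iT})$, and $p\ge2$ and $T\ge2$ are fixed. For a known $F:[0,1]^p\to\mathbb R$ and functions $h=(h_1,\dots,h_p)$ from $[0,1]$ to $[0,1]$, write
$$
f_h(x)=F\big(h_1(x_1),\dots,h_p(x_p)\big).
$$

Fix a rational $\alpha>0$ and a constant $L>0$, and let $k=\lceil\alpha\rceil$. Let $\mathcal H$ be the set of functions from $[0,1]$ to $[0,1]$ whose derivatives of orders $1,\dots,k-1$ are bounded by $L$, and whose derivative of order $k-1$ is Hölder with exponent $\alpha-k+1$ and constant $L$. The null hypothesis is
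$$
H_0:\ g=f_h\ \text{ for some } h\in\mathcal H^p .
$$

Only the part of the specification error that survives differencing can be detected. I therefore define
$$
\|\varphi\|^2=\frac1{T-1}\sum_{t=2}^T E\big[(\varphi(X_{it})-\varphi(X_{i,t-1}))^2\big],\qquad D(g)=\inf_h\|g-f_h\|,
$$
where the infimum is over all measurable $h_j:[0,1]\to[0,1]$. The alternative at distance $\rho$ is
$$
H_1(\rho):\ D(g)\ge\rho .
$$
Thus an alternative must violate the functional form itself, and not merely the smoothness bound.

### 2.1 Series Approximation

I use step functions as series terms. Let $\gamma=\min(\alpha,1)$ and $\tau=c_*\rho$, where $c_*$ is a small constant. Split $[0,1]$ into $Q$ equal intervals, where $Q$ is the smallest power of two above $C_0\tau^{-1/\gamma}$. Products of these intervals are called cells. The constant $C_0$ is chosen so that every $g$ allowed by Assumption 3 below varies by at most $\tau$ within a cell.

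A transition $\pi=(t,I,I')$ is the event that $X_{i,t-1}$ lies in cell $I$ and $X_{it}$ lies in cell $I'$. It is *frequent* if at least $n\tau^2/Q^{2p}$ individuals make it. Let $\bar Y_\pi$ be their average of $Y_{it}-Y_{i,t-1}$, clipped at a known bound for the oscillation of $g$.

### 2.2 Test Statistic

For a vector $h$ of step functions, define
$$
S(h)=\max_{\pi\text{ frequent}}\big|\bar Y_\pi-\{f_h(I')-f_h(I)\}\big| .
$$
The test searches for an $h$ with $S(h)$ of order $\tau$ and rejects if it finds none.

The search combines a coarse list with a linearization, a familiar device in global optimization (Nemirovski and Yudin, 1983). Lemma A.3 constructs a list of pilots $\tilde h$ that approximates $\mathcal H^p$ to within $C_1\sqrt\tau$. For each pilot, let
$$
\ell_h(I)=F(\tilde h(I))+\sum_{j=1}^pF_j(\tilde h(I))\,\{h_j(I)-\tilde h_j(I)\}.
$$
Then look for step functions $h$ such that
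$$
0\le h_j\le1,\qquad |h_j-\tilde h_j|\le C_1\sqrt\tau,\qquad \big|\bar Y_\pi-\{\ell_h(I')-\ell_h(I)\}\big|\le C_2\tau\ \text{ for all frequent }\pi. \tag{2.2}
$$
This is a linear program. The test rejects if (2.2) is infeasible for every pilot.

## 3 Asymptotic Theory

I begin with the assumptions.

**Assumption 1.** Individuals are i.i.d. For a constant $\sigma^2\ge2$, $E[\varepsilon_{it}^2\mid X_i]\le\sigma^2$ and $E[Y_{it}^2]\le\sigma^2$.

Heteroskedasticity, serial correlation, and the distribution of $X_i$ are otherwise unrestricted.

**Assumption 2.** $F$ is three times continuously differentiable on $[0,1]^p$, and its first partial derivatives are positive. Its value at a rational point can be computed to accuracy $1/N$ in time polynomial in $N$ and the length of the argument.

**Assumption 3.** $g=f_h+v$, where $h\in\mathcal H^p$ and $v$ belongs to the unit Hölder ball of exponent $\alpha$ on $[0,1]^p$.

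A test is a randomized algorithm. It receives the data truncated to $\lceil2\log_2n\rceil$ binary places and censored at $\pm n$.

A test *separates at rate $\rho_n$* if there are constants $q<q'$ such that, for all large $n$, it rejects with probability at most $q$ under every distribution in $H_0$ and at least $q'$ under every distribution in $H_1(\rho_n)$. It *separates consistently* if both worst-case error probabilities tend to zero. The upper bounds below give the stronger property, and the lower bounds exclude the weaker one.

For $j\neq k$, define the interaction coefficient
$$
K_{jk}(b)=\frac{F_{jk}(b)}{F_j(b)F_k(b)} .
$$
I call $F$ *flat* if all these functions equal one constant $K$. By Lemma A.1, the flat functions are
$$
F(b)=\sum_j\phi_j(b_j)\quad(K=0)\qquad\text{and}\qquad F(b)=-\frac1K\log\sum_j\phi_j(b_j)\quad(K\ne0). \tag{3.1}
$$

### 3.1 Behavior of the Proposed Test

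Let $\nu=\gamma/(5\gamma+5p)$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

*(a) If $n^{-\nu}\le\rho_n\le1$, the test of Section 2.2 separates consistently at rate $\rho_n$ and runs in time at most*
$$
n^{C}\exp\{C\rho_n^{-1/(2\alpha)}\}.
$$
*In particular, for every $c>0$, the rate $c(\log n)^{-2\alpha}$ is attained in polynomial time.*

*In each of the following cases, a polynomial time test separates consistently at rate $n^{-\nu}$:*

*(b) $F$ is flat.*

*(c) The density of $(X_{i1},X_{i2})$ is bounded below by a fixed $\lambda>0$.*

*(d) It is known that $\mu_i=0$, and $F(b)=\Lambda(\sum_j\phi_j(b_j))$, where $\Lambda$ and the $\phi_j$ have positive continuous derivatives and are computable as in Assumption 2.*

I have not optimized $\nu$. Its role is to show that a polynomial rate is statistically possible for every $F$ and every design. Optimal exponents for regular regression problems are studied by Guerre and Lavergne (2002).

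The exponent $2\alpha$ in part (a) comes from the linearization. A direct search over a list with accuracy $\rho$ would only reach $(\log n)^{-\alpha}$ in polynomial time.

### 3.2 Behavior of an Arbitrary Test

A 3-CNF formula is a list of $M$ clauses, each a disjunction of three literals. I use three standard hypotheses, in increasing order of strength. All refer to randomized algorithms with error probability at most $1/3$.

- **(H1)** No algorithm decides satisfiability in polynomial time. Equivalently, $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
- **(H2)** No algorithm decides satisfiability in time $2^{o(M)}$. This is the exponential time hypothesis (Impagliazzo et al., 2001).
- **(H3)** There are $\delta,c_0>0$ such that no algorithm running in time $O(2^{c_0M})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\delta M$ clauses. This is the gap exponential time hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017).

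**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $F$ is not flat. The following statements are true even if the errors are known to be i.i.d. $N(0,1)$ and independent of $(X_i,\mu_i)$.*

*(a) Under (H1), no polynomial time test separates at rate $n^{-\beta}$, for any $\beta>0$.*

*(b) Under (H2), no polynomial time test separates at rate $(\log n)^{-\beta}$, for any $\beta>2\alpha$.*

*(c) Under (H3), for every polynomial time test there is $c>0$ such that the test does not separate at rate $c(\log n)^{-2\alpha}$.*

*(d) Under (H3), for every $\beta>0$ there is $c>0$ such that any test that separates at rate $\rho_n=n^{-\beta}$ has running time above $\exp\{c\rho_n^{-1/(2\alpha)}\}$ for infinitely many $n$.*

Theorem 1(b) and Theorem 2(a) give the dichotomy. Parts (c) and (d) match Theorem 1(a) up to constants, the latter for $\beta\le\nu$.

The mechanism is as follows. Suppose that changing the $j$th argument of $F$ at $b$ raises $F$ by $y$, and changing the $k$th raises it by $y'$. Making both changes raises it by
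$$
y\oplus y'\approx y+y'+K_{jk}(b)\,yy' .
$$
Operations of this kind are classical in the theory of separable utility (Debreu, 1960).

Panel data can reveal that an increment at one location equals an increment at another without revealing either, because the fixed effect absorbs the level. If two locations have different interaction coefficients, then requiring $y\oplus y'=A$ at both forces $yy'\approx0$. Hence $y$ is close to $0$ or $A$, and it stores a hidden binary variable.

A function in $\mathcal H$ has room for $M$ such variables when $A$ is of order $M^{-\alpha}$. A fractional value is exposed by a specification error of order $A^2$. Polynomial time can resolve only $M\asymp\log n$ variables, which gives the rate $(\log n)^{-2\alpha}$.

### 3.3 Extensions

**Theorem 3.** *The conclusions of Theorem 2 hold in each of the following settings, taken separately.*

*(a) The pair $(X_{i1},X_{i2})$ is known to have a density bounded below by $n^{-2}$, so that $g$ is point identified up to a constant.*

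*(b) The regressors are only assumed to be predetermined, and each difference in the definition of $\|\varphi\|$ is replaced by its expectation given $X_{i1},\dots,X_{i,t-1}$.*

*(c) $F$ is unknown and ranges over a class that contains a non-flat function satisfying Assumption 2. The class has common bounds on derivatives of orders one to three and a common positive lower bound on first derivatives. The infimum in $D(g)$ is also taken over the class.*

*(d) Testing at rate $\rho_n$ is replaced by restricted estimation at rate $\rho_n$. That is, the algorithm must return step functions $\hat h$ with values in $[0,1]$ such that $\|g-f_{\hat h}\|\le\rho_n$ with probability at least $2/3$ under every distribution in $H_0$.*

Part (a), compared with Theorem 1(c), shows that the strength of identification matters and that identification alone is not enough. The hard distributions in part (b) do not contain lagged outcomes among the regressors. Part (d) bears directly on LM type tests, whose first step is to estimate the restricted model.

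## 4 Examples

*Additive models with a link.* Let $F(b)=\Lambda(b_1+\dots+b_p)$, as in Horowitz and Mammen (2004). Then $K_{jk}=\Lambda''/(\Lambda')^2=-(1/\Lambda')'$. This is constant only for linear and logarithmic links. The logit, probit, and exponential mean functions are therefore hard with fixed effects, although they are easy without them by Theorem 1(d). Theorem 3(c) covers an unknown increasing link.

*Multiplicative models.* For $F(b)=\prod_j(1+b_j)$, $K_{jk}=1/F$. Testing whether the regression function is such a product of positive functions is hard.

*Mixed models.* For $F(b)=\log(1+b_1+b_2)+b_3$, $K_{12}=-1$ and $K_{13}=K_{23}=0$. The model is hard even though its restriction to any two regressors is flat.

## 5 Conclusion

For the separable models studied here, fixed effects and an unrestricted design leave exactly two possibilities, provided that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Additive and log-additive models can be tested at a polynomial rate in polynomial time. All other models admit such a rate statistically but not computationally. Under the gap exponential time hypothesis, their best polynomial time rate is $(\log n)^{-2\alpha}$.

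Conditions that keep the transformed regressors well conditioned are often viewed as technical. For nonlinear nulls, some restriction on the design is needed for any fast test to have power at a polynomial rate. Two questions remain open: how the attainable rate varies between the density bounds in Theorems 1(c) and 3(a), and how the classification changes when the unknown functions share arguments.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Throughout, $\tau=c_*\rho_n\ge c_*n^{-\nu}$, so that $Q^{4p}/\tau^4=O(n^{4/5})$.

**Step 1. Control the sample averages.** Let $\Delta_\pi g$ be the difference between the values of $g$ at the centers of $I'$ and $I$. Let $\mathcal E$ be the event that:

1. $|\bar Y_\pi-\Delta_\pi g|\le4\tau$ for every frequent $\pi$;
2. for each $t$, the infrequent transitions have population probability at most $2\tau^2$.

Censoring occurs with probability at most $T\sigma^2/n$, and truncation changes an average by less than $\tau$ for large $n$. Given the regressors, the mean of an exact average is within $2\tau$ of $\Delta_\pi g$. For a frequent transition, its variance is at most $4\sigma^2Q^{2p}/(n\tau^2)$. There are at most $TQ^{2p}$ transitions. By Chebyshev's inequality, property 1 fails with probability $O(Q^{4p}/(n\tau^4))+O(1/n)=o(1)$.

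For each $t$, the infrequent transitions have sample frequency at most $\tau^2$. The expected $\ell_1$ distance between sample and population frequencies is at most $Q^p/\sqrt n=o(\tau^2)$. Hence $P(\mathcal E)\to1$ uniformly.

**Step 2. Establish power.** Suppose that $\mathcal E$ holds and that step functions $h$ with values in $[0,1]$ satisfy $S(h)\le C_3\tau$. On frequent transitions, the change in $g-f_h$ is at most $(C_3+6)\tau$ in absolute value. On the others it is bounded by a constant. Thus $D(g)\le C_4\tau$.

In every search below, $C_3$ does not depend on $c_*$. Choosing $c_*<1/C_4$ ensures that no such $h$ exists under $H_1(\rho_n)$. It remains to show that each search finds one under $H_0$.

**Step 3. Prove part (a).** Under $H_0$, let $h^\circ$ be the step functions that agree with the true functions at the interval centers. On $\mathcal E$, $S(h^\circ)\le4\tau$.

Apply Lemma A.3 with $s=\sqrt\tau$ to each coordinate, and evaluate the listed functions at the interval centers. This gives $\exp\{O(\tau^{-1/(2\alpha)})\}$ pilots, one of which is within $C_1\sqrt\tau$ of $h^\circ$.

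For any $h$ within $C_1\sqrt\tau$ of a pilot, Taylor's theorem gives $|f_h-\ell_h|\le C\tau$. Hence $h^\circ$ satisfies (2.2) for that pilot if $C_2$ is large enough. Conversely, any solution of (2.2) has $S(h)\le(C_2+2C)\tau$. Each linear program has polynomial size and can be solved in polynomial time (Khachiyan, 1979).

**Step 4. Prove parts (b)–(d).**

For (b), use (3.1). Take as unknowns the values of $\phi_j\circ h_j$ on the $Q$ intervals, each restricted to the interval $\phi_j([0,1])$. Let $\Sigma(I)$ be the sum of the $p$ unknowns associated with cell $I$. If $K=0$, the inequality $S(h)\le4\tau$ is a system of linear inequalities in these unknowns. If $K\neq0$, then $\Sigma(I)=e^{-Kf_h(I)}>0$, and the inequality becomes
$$
e^{-K\bar Y_\pi-4|K|\tau}\,\Sigma(I)\le\Sigma(I')\le e^{-K\bar Y_\pi+4|K|\tau}\,\Sigma(I)\qquad\text{for all frequent }\pi .
$$
This is also linear. In both cases $h^\circ$ is feasible.

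For (c), each transition with $t=2$ has probability at least $\lambda Q^{-2p}$. By Chebyshev's inequality and a union bound, all of them are frequent with probability tending to one.

Let $I_0$ be the product of the first intervals. Let $I_{jm}$ be $I_0$ with its $j$th factor replaced by the $m$th interval. For each $b$ in a grid of mesh $\tau$ on $[0,1]^p$, set $h_j=b_j$ on the first interval. On the $m$th interval, choose the grid value $u$ that minimizes
$$
\big|F(b_1,\dots,u,\dots,b_p)-F(b)-\bar Y_{(2,I_0,I_{jm})}\big|,
$$
where $u$ is in position $j$. When $b$ is within $\tau$ of $h^\circ(I_0)$, this minimum is $O(\tau)$. Since $F_j$ is bounded away from zero, $h$ is then within $O(\tau)$ of $h^\circ$, and $S(h)=O(\tau)$. Only polynomially many $b$ need to be checked.

For (d), repeat Steps 1 and 2 with cell averages of $Y_{it}$ in place of transition averages. Requiring $\Lambda(\Sigma(I))$ to be within $4\tau$ of an average restricts $\Sigma(I)$ to an interval. The search is again a linear program. A fit of order $\tau$ in levels on the frequent cells implies $D(g)=O(\tau)$.

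Finally, consider numerical error. The derivatives of $F$ up to order two, the constant $K$, and the functions and inverses used above can be computed to accuracy $O(\tau)$ in polynomial time, by finite differences and bisection. These errors are absorbed by enlarging the constants in the tolerances. ∎

### A.2 Proof of Theorem 2

I associate with every formula $\Phi$ with $M$ clauses a distribution $P_\Phi$ of $(Y_i,X_i)$, with normal errors, that has three properties:

- **(P1)** A sample of size $n$ can be simulated to total variation error $O(1/n)$ in time polynomial in $n$ and $M$.
- **(P2)** If $\Phi$ is satisfiable, $P_\Phi$ belongs to $H_0$.
- **(P3)** If every assignment violates at least $\delta M$ clauses, $P_\Phi$ belongs to $H_1(c_1\sqrt\delta\,M^{-2\alpha})$.

The constant $c_1>0$ does not depend on $\Phi$ or $\delta$.

**Step 1. Choose two base points.** Since $F$ is not flat, there are interior rational points $b^1,b^2$ and pairs of coordinates $(j_1,k_1)$, $(j_2,k_2)$ such that
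$$
K^1:=K_{j_1k_1}(b^1)\ \ne\ K^2:=K_{j_2k_2}(b^2).
$$
The two points can be taken arbitrarily close. If some $K_{jk}$ is not constant, this follows from continuity along a segment. Otherwise two of the constants differ, and I take $b^1=b^2$.

Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ on $[0,1/4]$ and $1$ on $[3/4,1]$. Take the points close enough that each function $b^1_j+(b^2_j-b^1_j)\chi$ satisfies the bounds defining $\mathcal H$ with $L/2$, and that $\kappa=F(b^2)-F(b^1)$ satisfies $|\kappa|\le1/2$.

For $c\in\{1,2\}$ and small $y$, let $u_{cj}(y)$ be the value of the $j$th coordinate that raises $F$ from $F(b^c)$ to $F(b^c)+y$, with the other coordinates fixed. Let $y\oplus_cy'$ be the increase in $F$ when coordinates $j_c$ and $k_c$ of $b^c$ are replaced by $u_{cj_c}(y)$ and $u_{ck_c}(y')$. Then, exactly,
$$
y\oplus_c0=0\oplus_cy=y. \tag{A.1}
$$

The construction uses a large integer $J$ and small constants $\epsilon$ and $a$, chosen in that order. Let $A$ be a dyadic rational between $aM^{-\alpha}/2$ and $aM^{-\alpha}$.

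**Step 2. Write the formula as a system of differences.** Let $R(\cdot,\cdot,\cdot)$ state that exactly one of its arguments is true. Following the standard reduction to this relation (Schaefer, 1978), replace each clause $l_1\vee l_2\vee l_3$ by
$$
R(\neg l_1,s_1,s_2),\qquad R(s_2,l_2,s_3),\qquad R(s_3,s_4,\neg l_3),
$$
with four new variables $s_1,\dots,s_4$. These three constraints can be met if and only if the clause is true.

Introduce the following *registers*:

- two special registers, $0$ and $*$;
- for each Boolean variable, registers $z$ and $\bar z$ for the variable and its negation, and auxiliary registers $z^2,\dots,z^J$, with the convention $z^1=z$;
- for each constraint $R(l,l',l'')$, a register $e$.

There are $O(JM)$ registers. Give each register $r$ a dyadic location $x_{1r}\in(0,1/4)$ and a dyadic location $x_{2r}\in(3/4,1)$. Choose them as centers of disjoint subintervals of these two blocks, of common dyadic length $w\ge1/(CJM)$.

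Let $P_c(r,r')\in[0,1]^p$ have coordinate $j_c$ equal to $x_{cr}$, coordinate $k_c$ equal to $x_{cr'}$, and all other coordinates equal to $x_{c0}$. Consider the equations
$$
g(\text{left point})-g(\text{right point})=\text{value}
$$
in the following table.

| Row | Left point | Right point | Value | Range |
|---|---|---|---|---|
| 1 | $P_2(0,0)$ | $P_1(0,0)$ | $\kappa$ | |
| 2a | $P_1(0,r)$ | $P_1(r,0)$ | $0$ | $r\ne0$ |
| 2b | $P_2(r,0)$ | $P_1(r,0)$ | $\kappa$ | $r\ne0$ |
| 2c | $P_2(0,r)$ | $P_1(r,0)$ | $\kappa$ | $r\ne0$ |
| 3a | $P_1(*,0)$ | $P_1(0,0)$ | $A$ | |
| 3b | $P_c(*,*)$ | $P_c(0,0)$ | $A\oplus_cA$ | $c=1,2$ |
| 4 | $P_c(z,\bar z)$ | $P_c(0,0)$ | $A$ | each variable, $c=1,2$ |
| 5 | $P_1(z^{m+1},0)$ | $P_1(z^m,z)$ | $0$ | each variable, $1\le m<J$ |
| 6a | $P_1(e,0)$ | $P_1(l,l')$ | $0$ | each $R(l,l',l'')$ |
| 6b | $P_1(e,l'')$ | $P_1(0,0)$ | $A$ | each $R(l,l',l'')$ |

No two equations have the same left point.

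Attach to each original clause the equations in rows 1 and 3, those in row 6 for its three constraints, those in rows 4 and 5 for their variables, and those in row 2 for all registers involved. Each clause has at most $N_J$ attached equations, where $N_J$ depends only on $J$.

**Step 3. Define the distribution and verify (P1).** For each individual, draw a clause uniformly, and then one of its attached equations uniformly. Let $X_{i1}$ be the left point, and let $X_{it}$ be the right point for $t\ge2$. With independent $N(0,1)$ errors, set
$$
Y_{i1}=\varepsilon_{i1},\qquad Y_{it}=-\text{value}+\varepsilon_{it}\quad(t\ge2).
$$
For *any* $g$ that solves the system, this is model (2.1) with $\mu_i=-g(X_{i1})$. Assumption 1 holds for small $a$.

Sampling requires only the table, and not a solution. The values can be computed to accuracy $n^{-3}$ in polynomial time. The discrete draws and the truncated normal observations can be generated to total variation error $O(n^{-2})$ per individual. This proves (P1).

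**Step 4. Construct a solution and verify (P2).** Take any assignment of the Boolean variables. Set $y_0=0$ and $y_*=A$. Set $(y_z,y_{\bar z})=(A,0)$ for a true variable and $(0,A)$ for a false one. Define
$$
y_{z^{m+1}}=y_{z^m}\oplus_1y_z,\qquad y_e=y_l\oplus_1y_{l'} .
$$
For small $a$ these numbers are well defined and bounded by $C_JA$.

Let $\psi$ be a smooth function supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Define
$$
h_j(x)=b_j^1+(b_j^2-b_j^1)\chi(x)+\sum_{c:\,j\in\{j_c,k_c\}}\ \sum_r\big\{u_{cj}(y_r)-b^c_j\big\}\,\psi\Big(\frac{x-x_{cr}}w\Big).
$$
The bumps have disjoint supports, and their sum has Hölder norm at most $C_JAw^{-\alpha}\le C_J'a$. Thus $h\in\mathcal H^p$ for small $a$. By construction,
$$
f_h(P_c(r,r'))=F(b^c)+(y_r\oplus_cy_{r'}).
$$

By (A.1), $f_h$ solves all the equations in rows 1–5 and 6a. It solves an equation in row 6b whenever exactly one of $l,l',l''$ is true. If $\Phi$ is satisfiable, a suitable assignment therefore makes $f_h$ a solution of the whole system. This proves (P2).

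For an arbitrary assignment, the equations in row 6b fail by $O(A)$. Each of their left points occurs in no other equation. Correct them by adding product bumps of width $w$ and height $O(A)$ at these points. The sum $v$ of the corrections lies in the unit Hölder ball for small $a$. Hence, for every $\Phi$, the distribution $P_\Phi$ is generated by a function $g=f_h+v$ that satisfies Assumption 3.

**Step 5. Decode an approximate solution and verify (P3).** Let $\tilde g=f_{\tilde h}$ for arbitrary functions $\tilde h_j:[0,1]\to[0,1]$. Define
$$
G_c(r,r')=\tilde g(P_c(r,r'))-\tilde g(P_c(0,0)),\qquad y_r=G_1(r,0).
$$
Declare a variable true if $y_z>A/2$. This assignment depends only on $\tilde g$.

I claim that it satisfies every clause whose attached equations are all solved by $\tilde g$ to within $\eta=\epsilon A^2$. Fix such a clause. The constants in $O(\cdot)$ below do not depend on $J$, $\epsilon$, $a$, or $M$.

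*The copies agree.* Rows 1 and 2 give, for the registers involved and $c=1,2$,
$$
G_c(r,0)=y_r+O(\eta),\qquad G_c(0,r)=y_r+O(\eta). \tag{A.2}
$$
Let $\tilde K^c$ be the value of $K_{j_ck_c}$ at the point $(\tilde h_1(x_{c0}),\dots,\tilde h_p(x_{c0}))$. Lemma A.2(b) and (A.2) give
$$
G_c(r,r')=y_r+y_{r'}+y_ry_{r'}\big\{\tilde K^c+O(|y_r|+|y_{r'}|)\big\}+O(\eta). \tag{A.3}
$$

*The interaction coefficients are nearly correct.* Row 3a gives $y_*=A+O(\eta)$. By (A.3),
$$
G_c(*,*)=2A+\tilde K^cA^2+O(A^3+\eta).
$$
Lemma A.2(b) also gives $A\oplus_cA=2A+K^cA^2+O(A^3)$. Row 3b therefore implies
$$
\tilde K^c=K^c+O(A+\epsilon). \tag{A.4}
$$

*The increments are small.* By row 5,
$$
y_{z^{m+1}}-y_{z^m}=G_1(z^m,z)-G_1(z^m,0)+O(\eta).
$$
By Lemma A.2(a), the difference $G_1(z^m,z)-G_1(z^m,0)$ has the sign of $G_1(0,z)$ and absolute value at least $|G_1(0,z)|/C$. Sum over $m$ and use the boundedness of $F$ to obtain $y_z=O(1/J+\eta)$. Row 4 with $c=1$ and Lemma A.2(a) then give $y_{\bar z}=O(1/J+A)$.

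*The increments are nearly binary.* Row 4, (A.3), and (A.4) yield
$$
A=y_z+y_{\bar z}+y_zy_{\bar z}\big\{K^c+O(1/J+A+\epsilon)\big\}+O(\eta),\qquad c=1,2 .
$$
Choose $J$, $\epsilon$, and $a$ so that the error inside the braces is at most $|K^1-K^2|/4$. Subtracting the two equations gives $y_zy_{\bar z}=O(\eta)$, and hence $y_z+y_{\bar z}=A+O(\eta)$.

One of $y_z,y_{\bar z}$ thus has absolute value at least $A/3$. The other is $O(\eta/A)=O(\epsilon A)$, so the first is $A+O(\epsilon A)$. For small $\epsilon$, every literal $l$ involved satisfies
$$
y_l=A\cdot1\{l\text{ is true}\}+O(\epsilon A).
$$

*The constraints hold.* Row 6 and (A.3) give $y_l+y_{l'}+y_{l''}=A+O(A^2)$. The number of true literals among $l,l',l''$ is therefore $1+O(\epsilon+A)$. For small $\epsilon$ and $a$ it equals one. All three constraints of the clause hold, which proves the claim.

Now suppose that every assignment violates at least $\delta M$ clauses. Then at least $\delta M$ clauses have an attached equation that $\tilde g$ misses by more than $\eta$. Since $g$ solves every equation,
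$$
\|g-\tilde g\|^2\ge\frac{\delta\eta^2}{N_J(T-1)}
$$
for every $\tilde h$. As $\eta\ge\epsilon a^2M^{-2\alpha}/4$, this proves (P3).

**Step 6. Turn a test into an algorithm.** Suppose that a test separates at rate $\rho_n$. Given $\Phi$, choose $n$ such that
$$
\rho_n\le c_1\sqrt\delta\,M^{-2\alpha}. \tag{A.5}
$$
Run the test on a large constant number of independent simulated samples, and compare the rejection frequency with a fixed number between $q$ and $q'$. By (P1)–(P3), for large $M$ this distinguishes satisfiable formulas from those with gap $\delta$, with error probability at most $1/3$. Formulas of bounded size can be solved directly.

For (a), take $\delta=1/M$. Then (A.5) holds for an $n$ that is polynomial in $M$, contradicting (H1).

For (b), I use the following result of Dinur (2007). There are constants $\delta>0$ and $C$, and a polynomial time map from formulas with $M$ clauses to formulas with $M'\le M(\log M)^C$ clauses. It preserves satisfiability, and it sends an unsatisfiable formula to one in which every assignment violates at least $\delta M'$ clauses. For the new formula, (A.5) holds with $\log n=O\big((M')^{2\alpha/\beta}\big)=o(M)$. The total time is $2^{o(M)}$, contradicting (H2).

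For (c), take $\delta$ and $c_0$ from (H3). Let the test and the simulation together take time $O((nM)^d)$, and choose $n$ of order $2^{c_0M/(2d)}$. The total time is $O(2^{c_0M})$. If $c$ is small enough, $\rho_n=c(\log n)^{-2\alpha}$ satisfies (A.5), contradicting (H3).

For (d), (A.5) holds with an $n$ that is polynomial in $M$ and satisfies $\rho_n^{-1/(2\alpha)}\le CM$. If the running time were at most $\exp\{c\rho_n^{-1/(2\alpha)}\}$ for all large $n$, with $c$ small, the total time would be $O(2^{c_0M})$. This contradicts (H3). ∎

### A.3 Proof of Theorem 3

(a) Perturb $X_{i1}$ and $X_{i2}$ by independent vectors that are uniform on $[-w/4,w/4]^p$, and keep $X_{it}=X_{i2}$ for $t\ge2$. The solutions in Step 4 are constant on the resulting boxes, so (P1) and (P2) continue to hold.

To verify (P3), fix a measurable $\tilde h$. For a given equation, let $E(U,U')$ be the error of $f_{\tilde h}$ when the left and right points are perturbed by $U$ and $U'$. Draw one independent uniform perturbation for each coordinate and each location, and apply Step 5 to the values of $\tilde h$ at the perturbed locations. This gives the bound of Step 5 for the mean square of $E(U,U')$, where $U$ and $U'$ are uniform but may be dependent.

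Let $V$ and $V'$ be new independent uniform perturbations. Then
$$
E(U,U')=E(U,V')-E(V,V')+E(V,U'),
$$
and each term on the right involves independent perturbations. The triangle inequality gives (P3) with $c_1/3$ in place of $c_1$.

Finally, with probability $n^{-2}$, draw $(X_{i1},X_{i2})$ uniformly on $[0,1]^{2p}$ instead, and generate outcomes from (2.1) with $\mu_i=-g(X_{i1})$. Ignoring this component in the simulation costs at most $1/n$ in total variation. The lower bound on $D(g)$ is multiplied by $(1-n^{-2})^{1/2}$.

(b) The errors under $P_\Phi$ are strictly exogenous, and hence sequentially exogenous. Because the left points in the table are distinct, $X_i$ is a function of $X_{i1}$. Taking conditional expectations therefore leaves $\|\cdot\|$ unchanged.

(c) Carry out Steps 1–4 with the non-flat member of the class. In Step 5, the function that defines $\tilde g$ enters only through the constants in Lemma A.2 and bounds on its oscillation and interaction coefficients. These are uniform over the class. In particular, (A.4) follows from the equations in the table and does not require that function to be $F$.

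(d) Choose $n$ so that (A.5) holds with $3\rho_n$ in place of $\rho_n$, and run the estimator on a simulated sample. The quantity $\|g-f_{\hat h}\|$ can be computed from the table to accuracy $\rho_n/2$. It is at most $\rho_n$ with probability at least $2/3-o(1)$ if $\Phi$ is satisfiable. It is always at least $3\rho_n$ if $\Phi$ has gap $\delta$. Repeating a constant number of times and arguing as in Step 6 completes the proof. ∎

### A.4 Auxiliary Lemmas

**Lemma A.1.** *Under Assumption 2, $F$ is flat if and only if it has one of the forms in (3.1).*

*Proof.* A twice continuously differentiable function on a cube is a sum of univariate functions if and only if its mixed second derivatives vanish. For $K=0$, apply this to $F$. For $K\ne0$, apply it to $e^{-KF}$, whose mixed derivatives equal $-Ke^{-KF}(F_{jk}-KF_jF_k)$. ∎

**Lemma A.2.** *Let $b\in[0,1]^p$ and $j\ne k$. Let $y$, $y'$, and $y''$ be the changes in $F$ when, respectively, the $j$th coordinate, the $k$th coordinate, and both coordinates of $b$ are replaced by given values in $[0,1]$. Then:*

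*(a) $y''-y$ has the sign of $y'$, and $|y'|/C\le|y''-y|\le C|y'|$;*

*(b) $|y''-y-y'-K_{jk}(b)yy'|\le C|yy'|(|y|+|y'|)$.*

*The constant $C$ depends only on upper bounds for the derivatives of $F$ of orders one to three and a positive lower bound for the first derivatives.*

*Proof.* Let $s$ and $s'$ be the changes in the two coordinates. By the mean value theorem, $y/s$, $y'/s'$, and $(y''-y)/s'$ lie between two positive constants whenever they are defined. This gives (a).

Integrating $F_{jk}$ over the rectangle spanned by the two changes gives
$$
y''-y-y'=ss'\{F_{jk}(b)+O(|s|+|s'|)\}.
$$
Also, $s=y/F_j(b)+O(y^2)$ and $s'=y'/F_k(b)+O(y'^2)$. Substitution gives (b). ∎

**Lemma A.3.** *For $0<s\le1$, one can list, in time $\exp\{O(s^{-1/\alpha})\}$, piecewise polynomials clipped to $[0,1]$ such that every $h\in\mathcal H$ is within $O(s)$ of one of them in the supremum norm.*

*Proof.* This is the construction of Kolmogorov and Tikhomirov (1959). Let $N=\max(k,\lceil s^{-1/\alpha}\rceil)$, and round the values $h(m/N)$, $m=0,\dots,N$, to multiples of $s$. The $k$th differences of the exact values are $O(N^{-\alpha})=O(s)$. Hence the $k$th differences of the rounded values lie in a fixed finite set of multiples of $s$.

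List all sequences determined by $k$ initial values and such differences. There are at most $(C/s)^kC^N$ of them. On each grid interval, interpolate $k$ neighboring values by a polynomial of degree $k-1$, and clip the result to $[0,1]$. For the sequence obtained from $h$, Taylor's theorem bounds the error by $O(N^{-\alpha}+s)=O(s)$. ∎

## References

Berthet, Q. and P. Rigollet (2013): "Complexity Theoretic Lower Bounds for Sparse Principal Component Detection," *Conference on Learning Theory*, 1046–1066.

Bull, A. D. and R. Nickl (2013): "Adaptive Confidence Sets in $L^2$," *Probability Theory and Related Fields*, 156, 889–919.

Cherchye, L., T. Demuynck, B. De Rock, and P. Hjertstrand (2015): "Revealed Preference Tests for Weak Separability: An Integer Programming Approach," *Journal of Econometrics*, 186, 129–141.

Debreu, G. (1960): "Topological Methods in Cardinal Utility Theory," in *Mathematical Methods in the Social Sciences, 1959*, Stanford University Press, 16–26.

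Dinur, I. (2007): "The PCP Theorem by Gap Amplification," *Journal of the ACM*, 54, Article 12.

Dinur, I. (2016): "Mildly Exponential Reduction from Gap 3SAT to Polynomial-Gap Label-Cover," ECCC Report TR16-128.

Gayraud, G. and C. Pouet (2005): "Adaptive Minimax Testing in the Discrete Regression Scheme," *Probability Theory and Related Fields*, 133, 531–558.

Gillis, N. and F. Glineur (2011): "Low-Rank Matrix Approximation with Weights or Missing Data Is NP-Hard," *SIAM Journal on Matrix Analysis and Applications*, 32, 1149–1165.

Guerre, E. and P. Lavergne (2002): "Optimal Minimax Rates for Nonparametric Specification Testing in Regression Models," *Econometric Theory*, 18, 1139–1171.

Horowitz, J. L. and E. Mammen (2004): "Nonparametric Estimation of an Additive Model with a Link Function," *Annals of Statistics*, 32, 2412–2443.

Impagliazzo, R., R. Paturi, and F. Zane (2001): "Which Problems Have Strongly Exponential Complexity?" *Journal of Computer and System Sciences*, 63, 512–530.

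Khachiyan, L. G. (1979): "A Polynomial Algorithm in Linear Programming," *Doklady Akademii Nauk SSSR*, 244, 1093–1096.

Kolmogorov, A. N. and V. M. Tikhomirov (1959): "$\varepsilon$-Entropy and $\varepsilon$-Capacity of Sets in Function Spaces," *Uspekhi Matematicheskikh Nauk*, 14, 3–86.

Korolev, I. (2019): "A Consistent LM Type Specification Test for Semiparametric Panel Data Models," arXiv:1909.05649.

Lin, Z., Q. Li, and Y. Sun (2014): "A Consistent Nonparametric Test of Parametric Regression Functional Form in Fixed Effects Panel Data Models," *Journal of Econometrics*, 178, 167–179.

Manurangsi, P. and P. Raghavendra (2017): "A Birthday Repetition Theorem and Complexity of Approximating Dense CSPs," *International Colloquium on Automata, Languages, and Programming*.

Miltzow, T. and R. F. Schmiermann (2024): "On Classifying Continuous Constraint Satisfaction Problems," *TheoretiCS*, 3.

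Nemirovski, A. S. and D. B. Yudin (1983): *Problem Complexity and Method Efficiency in Optimization*, Wiley.

Pitt, L. and L. G. Valiant (1988): "Computational Limitations on Learning from Examples," *Journal of the ACM*, 35, 965–984.

Schaefer, T. J. (1978): "The Complexity of Satisfiability Problems," *ACM Symposium on Theory of Computing*, 216–226.

Su, L. and X. Lu (2013): "Nonparametric Dynamic Panel Data Models: Kernel Estimation and Specification Testing," *Journal of Econometrics*, 176, 112–133.

Zhang, Y., M. J. Wainwright, and M. I. Jordan (2014): "Lower Bounds on the Performance of Polynomial-Time Algorithms for Sparse Linear Regression," *Conference on Learning Theory*, 921–948.

Zhu, Y. (2018): "Learning Non-Smooth Models: Instrumental Variable Quantile Regressions and Related Problems," arXiv:1805.06855.
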